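\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\re}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Local Cuts for Bilevel Polynomial Programs]
{Bilevel Polynomial Programs, Local Fritz John Cuts and Finite Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nie, Wang and Ye proved that an exchange method converges asymptotically
for simple bilevel polynomial programs. We strengthen the method with cuts
of fixed size and degree, each containing a Fritz John point of the lower
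level program restricted to a ball and a face. For generic compact simple
programs with $n$ upper level variables and a lower level objective of
degree at least $n+3$, the new method stops at an exact global minimizer
after finitely many iterations. In contrast, there is an open set of such
programs for which no finite grid is exact. Without genericity, bounded
runs reach tolerance $\epsilon$ in $O(\epsilon^{-r/2})$ iterations, where
$r$ is the smaller of the dimensions of the two levels. Under linear
independence of the active gradients, $O(\epsilon^{-r/3})$ iterations
suffice, although the exponent $r/2$ is optimal for grids. The iteration
bounds also hold when the lower level constraints depend on the upper level
variables and satisfy the Mangasarian--Fromovitz condition.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the {\it bilevel polynomial program} (BPP)
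\begin{equation}\label{bpp}
(P):\left\{
\begin{aligned}
F^*:=\inf_{x\in\re^n,\,y\in\re^p}\ & F(x,y)\\
\text{s.t.}\quad & G_i(x,y)\ge 0\ \ (i=1,\dots,m_1),\qquad y\in S(x).
\end{aligned}\right.
\end{equation}
Here $S(x)$ consists of the global minimizers of the lower level program
\begin{equation}\label{low}
v(x):=\inf_{z\in Z(x)}f(x,z),\qquad
Z(x):=\left\{z\in\re^p\ \middle|\
\begin{array}{l} g_j(x,z)=0\ \ (j\in E),\\
g_j(x,z)\ge0\ \ (j\in[m]\setminus E)\end{array}\right\},
\end{equation}
where $E\subseteq[m]:=\{1,\dots,m\}$ and all functions are real
polynomials. The program is {\it simple} (an SBPP) if no $g_j$ depends on
$x$. Put $r:=\min\{n,p\}\ge1$ and
\[
\mc U:=\{(x,y)\mid y\in Z(x),\ G_i(x,y)\ge0\ \text{for all } i\},
\]
and let $X$ be the projection of $\mc U$ to $\re^n$. As in \cite{NWY}, we
suppose that $S(x)\ne\emptyset$ for $x\in X$. An {\it $\eps$-solution} is a
point $(x,y)\in\mc U$ with
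\[
F(x,y)\le F^*,\qquad f(x,y)\le v(x)+\eps .
\]
The $0$-solutions are exactly the global minimizers of $(P)$.

\subsection{Background}

Semidefinite relaxations \cite{Las} were applied to SBPPs by Jeyakumar,
Lasserre, Li and Pham \cite{JLLP}. Nie, Wang and Ye \cite{NWY} combined them
with the exchange method of Blankenship and Falk \cite{BF} and with Jacobian
equations for Fritz John points. Their main result
\cite[Theorem~3.5]{NWY} concerns SBPPs with bounded grids and continuous
$v$. It shows that accumulation points are global minimizers and that, under
compactness, the method stops for each $\eps>0$. It gives neither an
iteration bound nor termination for $\eps=0$. Its extension to general BPPs
\cite[Theorem~4.3]{NWY} assumes that some optimizer survives all the cuts.

Later work \cite{NWYZ,NYZ,HN} uses multiplier expressions and treats general
programs by {\it polynomial extensions}. These are polynomial maps $q$ with
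$q(x,y)\in Z(x)$ that pass through a given lower level minimizer. The
asymptotic convergence theorem \cite[Theorem~3.6]{NWYZ} assumes that such
maps exist and are equicontinuous. Termination for $\eps>0$ is also known
under Slater type conditions \cite{MLB}, and for coupling equations that
determine some of the variables uniquely \cite{DGM}.

For nonconvex semi-infinite programs, packing arguments bound the number of
exchange steps by $O(\eps^{-D})$, where $D$ is the dimension of the decision
space or of the index space \cite{MB,TJK}. Still \cite{Still} showed that
grids adapted to the boundary of a regular index set have errors of second
order in the mesh size. Seidel and K\"ufer \cite{SK} obtained local quadratic
convergence from sensitivity based cuts, assuming among other things strong
stability and a unique, strictly complementary lower level solution.

\subsection{From grid cuts to local cuts}

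Having found $z^k\in S(x^k)$, the method of \cite{NWY} adds the
{\it grid cut}
\begin{equation}\label{grid}
f(x,y)\le f(x,z^k).
\end{equation}
The point $z^k$ stays fixed when $x$ moves. Hence the cut is usually not
tight near $x^k$, and it may be invalid when $z^k\notin Z(x)$.

We replace $z^k$ by a new variable $w$, which must be a Fritz John point of
$f(x,\cdot)$ on the part of a face of $Z(x)$ lying in a ball around $z^k$.
The conditions are written so that they remain solvable when this part is
empty. The cut is then valid for every radius, and no Lipschitz or convexity
constant has to be known. The radius is halved whenever a ball is revisited
on the same face.

Placing lower level variables and optimality conditions in a master problem
is not a new idea. It occurs in adaptive convexification \cite{FS,SS}, which
builds inner approximations from convexified subproblems and finds
approximate stationary points, and in the decomposition of \cite{ZA} for
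mixed integer followers. The method of \cite{DGM} also has auxiliary lower
level variables in its cuts. Our contribution is the cut described above, the
radius rule, and the results below.

\subsection{Contributions}

Like \cite{NWY}, we assume that the polynomial subproblems are solved
globally. For bounded iterates we prove the following.

\begin{itemize}
\item For every SBPP, an $\eps$-solution is found in $O(\eps^{-r/2})$
iterations. No constraint qualification and no continuity of $v$ is assumed.
This bound also holds for the original algorithm of \cite{NWY}.

\item The same bound holds for general BPPs under the
Mangasarian--Fromovitz constraint qualification (MFCQ) at lower level
minimizers. Polynomial extensions are not needed.

\item The bound improves to $O(\eps^{-r/3})$ if the linear independence
constraint qualification (LICQ) holds on $S(x^*)$ for each optimal $x^*$.
If these lower level minimizers are nondegenerate, the method terminates
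finitely with $\eps=0$. Several minimizers are allowed, and strict
complementarity may fail.

\item This nondegeneracy is generic, in all dimensions, when $f$ has degree
at least $n+3$. So generic compact SBPPs of such degrees are solved exactly
in finitely many iterations.

\item Grid cuts can achieve neither improvement, whatever local optimality
conditions are imposed on $y$.
\end{itemize}

Section~\ref{sc:pre} collects the tools. Section~\ref{sc:alg} contains the
algorithm and the main result, Theorem~\ref{main}. Genericity is proved in
Section~\ref{sc:gen}, and the lower bounds for grids in
Section~\ref{sc:exm}. Section~\ref{sc:con} discusses the scope of the
results.

\section{Preliminaries}\label{sc:pre}

\noindent{\bf Notation.}
Unless a subscript says otherwise, $\nabla$ and $\nabla^2$ act on the lower
level variable. We write $\re[z]_d$ for the polynomials in $z$ of degree at
most $d$, $\|\cdot\|$ for the Euclidean norm, and $\one$ for the vector of
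ones. A set is {\it $t$-separated} if its points are at mutual distances at
least $t$.

\subsection{Semialgebraic sets}

Sets defined by first order formulas over $\re$ are semialgebraic, and
semialgebraic maps do not increase dimension. We also use three further
facts. See \cite{BCR} for the first two. The third is the Yomdin--Gromov
parametrization theorem; see \cite[Theorem~2.3]{PW}.

\begin{itemize}
\item[(S1)] A semialgebraic set with empty interior lies in a proper
algebraic subset.
\item[(S2)] If the projection of a semialgebraic set
$W\subseteq\re^a\times\re^b$ to $\re^a$ has interior points, then $W$
contains the graph of a $C^\infty$ map defined on a nonempty open subset of
$\re^a$.
\item[(S3)] A bounded semialgebraic set of dimension at most $r$ is the union
of the images of finitely many $C^2$ maps defined on $(0,1)^r$ whose first
and second derivatives are bounded.
\end{itemize}

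\subsection{Faces and nondegeneracy}

For $z\in Z(x)$ let $A(x,z):=\{j\mid g_j(x,z)=0\}$. For
$E\subseteq J\subseteq[m]$, define the face and its linearization by
\begin{align*}
Z_J(x)&:=\{z\in Z(x)\mid g_j(x,z)=0\ (j\in J)\},\\
T_J(x,z)&:=\{\xi\in\re^p\mid\nabla g_j(x,z)^T\xi=0\ (j\in J)\}.
\end{align*}
We say that MFCQ$(J)$ holds at $(x,z)$ if $z\in Z_J(x)$ and $\mu=0$ is the
only solution of
\[
\sum_{j=1}^m\mu_j\nabla g_j(x,z)=0,\qquad
\mu_jg_j(x,z)=0\ \ (j\in[m]),\qquad \mu_j\ge0\ \ (j\notin J).
\]
The usual MFCQ is MFCQ$(E)$. The LICQ asks that the gradients
$\nabla g_j(x,z)$, $j\in A(x,z)$, be independent. It implies MFCQ$(J)$
whenever $E\subseteq J\subseteq A(x,z)$.

A pair $(x,z)$ with $z\in Z(x)$ is {\it nondegenerate} if the LICQ holds and
there are no $J$ with $E\subseteq J\subseteq A(x,z)$, vectors
$\lambda,\pi\in\re^J$ and unit vector $\xi$ such that
$L:=f(x,\cdot)-\sum_{j\in J}\lambda_jg_j(x,\cdot)$ satisfies
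\begin{equation}\label{deg}
\nabla L(z)=0,\qquad
\nabla^2L(z)\,\xi=\sum_{j\in J}\pi_j\nabla g_j(x,z),\qquad
\xi\in T_J(x,z).
\end{equation}
In words, the Hessian is nonsingular on each face on which $z$ is a critical
point. This follows from the LICQ, strict complementarity and second order
sufficiency, because then only $J=A(x,z)$ can give $\nabla L(z)=0$.

The LICQ is an open condition among pairs with $z\in Z(x)$. So is
nondegeneracy. Indeed, suppose solutions of \eqref{deg} are given along a
sequence of pairs whose limit satisfies the LICQ. Along a subsequence $J$ is
constant, and $\lambda,\pi,\xi$ converge to a solution at the limit.

\begin{ass}\label{ass}
Either $(P)$ is simple, or the MFCQ holds at $(x,z)$ for all $x\in X$ and
$z\in S(x)$.
\end{ass}

\begin{lemma}\label{compact}
Under Assumption~\ref{ass}, for $R>0$ and $0\le\eta\le\infty$ the set
\[
\mc K(R,\eta):=\left\{(x,y,z)\ \middle|\
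\begin{array}{l}(x,y)\in\mc U,\ \ z\in S(x),\ \ \|(x,y,z)\|\le R,\\
F(x,y)\le F^*,\ \ f(x,y)-f(x,z)\le\eta\end{array}\right\}
\]
is compact.
\end{lemma}

\begin{proof}
Let points $(x^i,y^i,z^i)$ of this set tend to $(x,y,z)$. Then $x\in X$ and
$z\in Z(x)$, and only $z\in S(x)$ needs proof. Take $\bar z\in S(x)$. There
are $\bar z^i\in Z(x^i)$ tending to $\bar z$. This is trivial for an SBPP,
and under the MFCQ it is Robinson's stability theorem \cite{Rob}. Passing to
the limit in $f(x^i,z^i)\le f(x^i,\bar z^i)$ gives $f(x,z)\le v(x)$.
\end{proof}

\section{Simple and general bilevel polynomial programs}\label{sc:alg}

Fix a center $a\in\re^p$, a radius $\rho>0$ and a set $J$ with
$E\subseteq J\subseteq[m]$. For $x\in\re^n$ and $\gamma\in\re^p$, consider
the following system in
$(w,\mu_0,\mu,\nu)\in\re^p\times\re\times\re^m\times\re$:
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\mu_0\gamma+\nu(w-a)=\textstyle\sum_{j=1}^m\mu_j\nabla g_j(x,w),\\
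&\mu_0^2+\|\mu\|^2+\nu^2=1,\quad \mu_0\ge0,\quad\nu\ge0,\quad
 \mu_j\ge0\ \ (j\notin J),\\
&\|w-a\|^2\le\rho^2,\quad \nu(\rho^2-\|w-a\|^2)=0,\\
&\mu_jg_j(x,w)\le0\ \ (j\in[m]),\\
&\mu_0g_j(x,w)=0\ \ (j\in J),\quad \mu_0g_j(x,w)\ge0\ \ (j\notin J).
\end{aligned}\right.
\end{equation}
If $\mu_0>0$, then $w\in Z_J(x)$. If $\mu_0=0$, then $w$ may be infeasible.
The {\it local cut} $\mc C(a,\rho,J)$ is the system \eqref{sys} with
$\gamma=\nabla f(x,w)$, together with
\begin{equation}\label{cut}
\mu_0\big(f(x,w)-f(x,y)\big)\ge0 .
\end{equation}
A point $(x,y)$ {\it satisfies} the cut if these conditions have a solution
$(w,\mu_0,\mu,\nu)$.

\begin{lemma}\label{valid}
If $y\in S(x)$, then $(x,y)$ satisfies every local cut.
\end{lemma}

\begin{proof}
Let $B$ be the closed ball with center $a$ and radius $\rho$. If
$Z_J(x)\cap B\neq\emptyset$, let $w$ minimize $f(x,\cdot)$ on this set. Its
Fritz John multipliers, normalized, solve \eqref{sys}. Since $w\in Z(x)$,
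\eqref{cut} holds.

Otherwise put $c_j:=g_j(x,\cdot)$ for $j\in J$ and
$c_j:=\min\{g_j(x,\cdot),0\}$ for $j\notin J$. Let $w$ minimize the $C^1$
function $\frac12\sum_jc_j^2$ on $B$, and set $\mu_0:=0$ and
$\mu_j:=-c_j(w)$. Then $\mu\ne0$, $\mu_j\ge0$ for $j\notin J$, and
$\mu_jg_j(x,w)=-\mu_j^2$. Optimality on $B$ gives $\nu\ge0$, zero if $w$ is
interior, with $\nu(w-a)=\sum_j\mu_j\nabla g_j(x,w)$. It remains to normalize
$(\mu,\nu)$.
\end{proof}

\subsection{A semidefinite algorithm with local cuts}

Let $\Xi\subseteq\mc U$ be a basic closed semialgebraic set that contains the
feasible set of $(P)$. One may take $\mc U$ itself, or add the Jacobian
equations of \cite{NWY}. Fix a semialgebraic selection $\sigma(x)\in S(x)$,
$x\in X$. An example is the lexicographically first among the points of least
norm in $S(x)$.

\begin{alg}\label{alg} (Exchange method with local cuts.)

\smallskip
\noindent{\bf Input:} The polynomials of $(P)$ and a tolerance $\eps\ge0$.

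\noindent{\bf Output:} An $\eps$-solution, or the answer that $(P)$ is
infeasible.

\smallskip
\noindent{\it Step 1.} Start with $k=0$ and no cuts.

\smallskip
\noindent{\it Step 2.} Use Lasserre relaxations to solve
\[
(P_k):\qquad \min\ F(x,y)\quad\text{s.t.}\quad(x,y)\in\Xi
\ \text{ and all cuts added so far},
\]
in which each local cut has its own auxiliary variables. If $(P_k)$ is
infeasible, stop. Otherwise let $(x^k,y^k)$ be the $(x,y)$-part of a
minimizer.

\smallskip
\noindent{\it Step 3.} Solve \eqref{low} at $x^k$ for $z^k:=\sigma(x^k)$, and
put $\delta_k:=f(x^k,y^k)-f(x^k,z^k)$. If $\delta_k\le\eps$, return
$(x^k,y^k)$.

\smallskip
\noindent{\it Step 4.} Put $J_k:=A(x^k,z^k)$ and
\begin{equation}\label{radius}
\rho_k:=\min\Big(\{1\}\cup\big\{\tfrac12\rho_l\ \big|\
l<k,\ J_l=J_k,\ \|z^k-z^l\|<\rho_l\big\}\Big).
\end{equation}
Add the cut $\mc C(z^k,\rho_k,J_k)$. If $(P)$ is simple, add also the grid cut
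\eqref{grid}; if not, add also $\mc C(z^k,\rho_k,E)$. Increase $k$ by one and
return to Step 2.
\end{alg}

Two comments on the algorithm are in order.
\begin{itemize}
\item[A)] A local cut has $p+m+2$ auxiliary variables and degree at most
$1+\max\{2,\deg f,\max_j\deg g_j\}$. These variables lie in a ball and on a
sphere. So $(P_k)$ has an archimedean description whenever $\Xi$ has one, and
then its Lasserre hierarchy converges.
\item[B)] The selection $\sigma$ serves only to keep the $z^k$ in a set of
dimension at most $r$. With arbitrary $z^k\in S(x^k)$, the same proofs give
all the upper bounds below with $p$ in place of $r$.
\end{itemize}

\subsection{Accuracy of the cuts}

The next lemma excludes the alternative $\mu_0=0$ for small balls. Its
inequality is of the kind familiar from prox-regular sets \cite{PRT}.

\begin{lemma}\label{key}
Let $K$ be a compact set of pairs at which MFCQ$(J)$ holds. There are $C\ge0$
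and $\bar\rho\in(0,1]$ with the following property. If $(x,z)\in K$ and
$\|z-a\|<\rho\le\bar\rho$, then for every $\gamma$ every solution of
\eqref{sys} satisfies
\[
\mu_0>0,\qquad \gamma^T(w-z)\le C\|\gamma\|\,\|w-z\|^2 .
\]
\end{lemma}

\begin{proof}
There are $\kappa>0$ and $\bar\rho\in(0,1]$ such that
\[
\|\mu\|_1\le\kappa\Big\|\sum_j\mu_j\nabla g_j(x,w)\Big\|
\]
whenever $(x,z)\in K$, $\|w-z\|\le2\bar\rho$, $\mu_j\ge0$ for $j\notin J$, and
$\mu_jg_j(x,w)\le0$ for all $j$. If not, normalizing and taking limits gives
$(x,z)\in K$ and $\mu\ne0$ with the same signs, with
$\sum_j\mu_j\nabla g_j(x,z)=0$ and $\mu_jg_j(x,z)\le0$. But
$\mu_jg_j(x,z)\ge0$ because $z\in Z_J(x)$, so this contradicts MFCQ$(J)$.
Hence a solution of \eqref{sys} has
\begin{equation}\label{mu}
\|\mu\|_1\le\kappa(\mu_0\|\gamma\|+\nu\rho).
\end{equation}

Put $e:=w-z$. By Taylor's formula, with $M$ depending only on $K$ and $g$,
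\[
\mu_j\nabla g_j(x,w)^Te\le
\mu_j\big(g_j(x,w)-g_j(x,z)\big)+M|\mu_j|\|e\|^2\le M|\mu_j|\|e\|^2 .
\]
If $\nu>0$, then $\|w-a\|=\rho>\|w-a-e\|$, so $e\neq0$ and
$2(w-a)^Te\ge\|e\|^2$. Multiplying the first equation of \eqref{sys} by $e$,
we therefore get
\[
\mu_0\gamma^Te+\tfrac\nu2\|e\|^2\le M\kappa(\mu_0\|\gamma\|+\nu\rho)\|e\|^2 .
\]
Decrease $\bar\rho$ so that $M\kappa\bar\rho\le\frac14$. Then
\[
\mu_0\gamma^Te+\tfrac\nu4\|e\|^2\le M\kappa\,\mu_0\|\gamma\|\|e\|^2 .
\]
If $\mu_0=0$, then \eqref{mu} and the normalization force $\nu>0$. Thus
$e\ne0$, which contradicts the last inequality. So $\mu_0>0$, and
$C=M\kappa$ works.
\end{proof}

\begin{lemma}\label{acc}
Let $K$ be a compact set of pairs $(x,z)$ with $z\in S(x)$. There are $C>0$
and $\bar\rho\in(0,1]$ such that the following holds whenever $(x,z)\in K$,
$\|z-a\|<\rho\le\bar\rho$, and $(x,y)$ satisfies $\mc C(a,\rho,J)$.
\begin{itemize}
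\item[(a)] If the MFCQ holds on $K$ and $J=E$, then $f(x,y)-v(x)\le C\rho^2$.
\item[(b)] If the LICQ holds on $K$ and $J=A(x,z)$, then
$f(x,y)-v(x)\le C\rho^3$.
\item[(c)] If all pairs in $K$ are nondegenerate and $J=A(x,z)$, then
$f(x,y)\le v(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(w,\mu_0,\mu,\nu)$ solve the cut and put $e:=w-z$, so that
$\|e\|\le2\rho$. There are finitely many sets $J$, and in each case
Lemma~\ref{key} applies to the compact set
$K_J:=\{(x,z)\in K\mid z\in Z_J(x)\}$. It gives $\mu_0>0$. Thus
$w\in Z_J(x)$ and
\begin{equation}\label{gap}
f(x,y)-v(x)\le f(x,w)-f(x,z).
\end{equation}
All $O$-terms below are uniform on $K$.

(a) The right side of \eqref{gap} equals $\nabla f(x,w)^Te+O(\|e\|^2)$. Now
use Lemma~\ref{key} with $\gamma=\nabla f(x,w)$.

(b) Let $\lambda\in\re^J$ be the Lagrange multiplier of $z$. It is uniformly
bounded, since the gradients indexed by $J$ are independent on $K_J$. Put
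$L:=f(x,\cdot)-\sum_{j\in J}\lambda_jg_j(x,\cdot)$ and $H:=\nabla^2L(z)$. As
$\nabla L(z)=0$ and $z,w\in Z_J(x)$, we have
\begin{equation}\label{taylor}
\begin{gathered}
\nabla L(w)=He+O(\|e\|^2),\\
f(x,w)-f(x,z)=L(w)-L(z)=\tfrac12e^THe+O(\|e\|^3).
\end{gathered}
\end{equation}
Replace $\mu_j$ by $\mu_j-\mu_0\lambda_j$ for $j\in J$, and normalize again.
Since $g_j(x,w)=0$ for $j\in J$, the result solves \eqref{sys} with
$\gamma=\nabla L(w)$. Lemma~\ref{key} and \eqref{taylor} now give
\begin{equation}\label{cubic}
e^THe\le C'\|e\|^3
\end{equation}
with a uniform constant $C'$. Together with \eqref{gap} and \eqref{taylor},
this proves (b).

(c) We show that $e=0$ if $\bar\rho$ is small. Otherwise there is a sequence
of instances as in (b), with radii tending to $0$ and $e^i\ne0$. We may assume
that $J$ is constant, that $(x^i,z^i)\to(x,z)\in K$, and that
$\lambda^i\to\lambda$, $H_i\to H$ and $e^i/\|e^i\|\to\xi$. The polynomials
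$g_j(x^i,\cdot)$, $j\in J$, vanish at $z^i$ and at $w^i$, so
$\xi\in T_J(x,z)$.

The constraints outside $J$ are inactive at $z^i$. Hence $z^i$ is a local
minimizer of $f(x^i,\cdot)$ on the manifold
$\{g_j(x^i,\cdot)=0,\ j\in J\}$, and $H_i\succeq0$ on $T_J(x^i,z^i)$. By the
LICQ these subspaces converge to $T_J(x,z)$, so $H\succeq0$ on $T_J(x,z)$. By
\eqref{cubic}, $\xi^TH\xi\le0$. Therefore $H\xi$ is orthogonal to $T_J(x,z)$.
So \eqref{deg} has a solution at $(x,z)$, a contradiction.
\end{proof}

\subsection{Convergence analysis}

We suppose that the subproblems are solved globally. In particular, a
minimizer of $(P_k)$ is returned whenever $(P_k)$ is feasible. Define
\[
\mc M:=\{(x^*,z)\mid z\in S(x^*),\ (x^*,y^*)
\text{ is a global minimizer of $(P)$ for some }y^*\}.
\]

\begin{theorem}\label{main}
Apply Algorithm~\ref{alg} to a BPP that satisfies Assumption~\ref{ass}.
\begin{itemize}
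\item[(i)] If it stops in Step 2, then $(P)$ is infeasible. If it stops in
Step 3, it returns an $\eps$-solution.
\item[(ii)] If $\eps=0$, the run is infinite and $\{z^k\}$ is bounded, then
every accumulation point of $\{(x^k,y^k)\}$ is a global minimizer of $(P)$.
\end{itemize}
Suppose further that $\|(x^k,y^k,z^k)\|\le R$ for all $k$. There is a constant
$C$, depending only on the data of $(P)$, on $\sigma$ and on $R$, such that:
\begin{itemize}
\item[(iii)] For $0<\eps\le1$, the algorithm stops within $C\eps^{-r/2}$
iterations.
\item[(iv)] If the LICQ holds on $\mc M$, then for $0<\eps\le1$ it stops
within $C\eps^{-r/3}$ iterations.
\item[(v)] If all pairs in $\mc M$ are nondegenerate, then it stops within
$C$ iterations for every $\eps\ge0$, including $\eps=0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Local cuts are valid by Lemma~\ref{valid}, and grid cuts are valid for
SBPPs. So each $(P_k)$ is a relaxation of $(P)$ and $F(x^k,y^k)\le F^*$. This
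gives (i).

The other parts rest on two counts. For $R>0$, let $N_R$ be the set of
iterations $k$ that reach Step 4 and have $\|(x^k,y^k,z^k)\|\le R$. For such
$k$ the iterate lies in $\mc K(R,\delta_k)$. We claim that, for
$t,\eta\in(0,1]$,
\begin{align}
|\{k\in N_R\mid\rho_k\ge t\}|&\le C_1t^{-r},\label{c1}\\
|\{k\in N_R\mid\delta_k>\eta\}|&\le C_2\eta^{-r/2}.\label{c2}
\end{align}
The points $z^k$, $k\in N_R$, lie in the semialgebraic set
$\mc A:=\{z\in\sigma(X)\mid\|z\|\le R\}$, whose dimension is at most $r$. Fix
maps $\phi_1,\dots,\phi_s$ for $\mc A$ as in (S3). They are Lipschitz, so for
$\rho\le1$ a $\rho$-separated subset of $\mc A$ has $O(\rho^{-r})$ points.

If $l<k$, $J_l=J_k$ and $\rho_l=\rho_k$, then $\|z^k-z^l\|\ge\rho_k$ by
\eqref{radius}. All radii are powers of $\frac12$. Summing over the sets $J$
and over the radii $2^{-i}\ge t$ proves \eqref{c1}. We also note from
\eqref{radius} that
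\begin{equation}\label{parent}
\rho_k<1\ \Longrightarrow\
J_l=J_k\ \text{ and }\ \|z^k-z^l\|<\rho_l=2\rho_k\ \text{ for some }l<k .
\end{equation}
The point $(x^k,y^k)$ satisfies the cuts added in iteration $l$.

To prove \eqref{c2}, first let $(P)$ be simple. For each $k\in N_R$ choose a
map $\phi_i$ and a point $\tau^k\in(0,1)^r$ with $z^k=\phi_i(\tau^k)$. The
image of $\phi_i$ lies in the lower level feasible set. So $\tau^k$ minimizes
$f(x^k,\phi_i(\cdot))$ on an open cube, and the gradient of this function
vanishes at $\tau^k$. If $l<k$ uses the same map, its grid cut gives
\[
\delta_k\le f(x^k,\phi_i(\tau^l))-f(x^k,\phi_i(\tau^k))
\le C_3\|\tau^l-\tau^k\|^2 .
\]
For each map, the points $\tau^k$ with $\delta_k>\eta$ are thus
$\sqrt{\eta/C_3}$-separated, and \eqref{c2} follows.

If $(P)$ is not simple, apply Lemma~\ref{acc}(a) to the $(x,z)$-projection of
$\mc K(R,\infty)$, which is compact by Lemma~\ref{compact}. By
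\eqref{parent}, $\delta_k\le C_4\rho_k^2$ whenever $k\in N_R$ and
$\rho_k\le\bar\rho/2$. So $\delta_k>\eta$ forces
$\rho_k\ge\min\{\bar\rho/2,\sqrt{\eta/C_4}\}$, and \eqref{c2} follows from
\eqref{c1}.

(ii) Let $(x^*,y^*)$ be an accumulation point. Choose a subsequence of the
iterates that converges to some $(x^*,y^*,z^*)$, and a bound $R$ for its
norms. By \eqref{c2}, $\delta_k\to0$ along it. By Lemma~\ref{compact} the
limit lies in $\mc K(R,\eta)$ for all $\eta>0$, hence in $\mc K(R,0)$. So
$(x^*,y^*)$ is a $0$-solution.

(iii) Every iteration that reaches Step 4 has $\delta_k>\eps$. Apply
\eqref{c2}.

(iv), (v) The compact sets $\mc K(R,\eta)$ decrease to $\mc K(R,0)$ as
$\eta\downarrow0$, and the $(x,z)$-projection of $\mc K(R,0)$ lies in $\mc M$.
The LICQ and nondegeneracy are open conditions. So the assumed condition
holds on the projection $K$ of $\mc K(R,\eta_0)$ for some $\eta_0\in(0,1]$.
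Take $\bar\rho$ from Lemma~\ref{acc} for this $K$. By \eqref{c1} and
\eqref{c2}, the number of $k\in N_R$ with $\delta_k>\eta_0$ or
$\rho_k>\bar\rho/2$ has a bound independent of $\eps$.

Consider any other $k\in N_R$. Then $(x^k,z^k)\in K$. By \eqref{parent},
$(x^k,y^k)$ satisfies a cut $\mc C(z^l,2\rho_k,A(x^k,z^k))$ with
$\|z^k-z^l\|<2\rho_k\le\bar\rho$. In case (iv), Lemma~\ref{acc}(b) gives
$\eps<\delta_k\le C_5\rho_k^3$, so \eqref{c1} leaves $O(\eps^{-r/3})$ such
indices. In case (v), Lemma~\ref{acc}(c) gives $\delta_k\le0$, so there are
none.
\end{proof}

\begin{cor}\label{old}
Consider \cite[Algorithm~3.1]{NWY} for an SBPP, with no iteration limit and
with bounded grids. If $\eps=0$ and the run is infinite, every accumulation
point of the iterates is a global minimizer, whether or not $v$ is continuous.
If $\Xi$ is compact and $0<\eps\le1$, the algorithm returns an
$\eps$-solution within $O(\eps^{-r/2})$ iterations.
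\end{cor}

\begin{proof}
Select any one of the minimizers $(x^k,y^k)$ found in each iteration. That
algorithm puts all of $S(x^k)$ into the grid, including $\sigma(x^k)$. For
SBPPs, the proofs of \eqref{c2} and of (i)--(iii) used no other cuts.
\end{proof}

\begin{remark}
In \cite[Theorem~3.5(iii)]{NWY} the output is said to minimize $F$ on
$\{(x,y)\in\Xi\mid f(x,y)\le v(x)+\eps\}$. In general it is only an
$\eps$-solution, which is why we use that notion. For example, let $F=-x$ and
$f=z(1-z)-xz$, with $z\in[0,1]$, $0\le x\le1$ and $y\le0$. For $0<\eps<1$ the
output is $(0,0)$, while the minimum in question is $-\eps$.
\end{remark}

\section{Generic bilevel polynomial programs}\label{sc:gen}

Degenerate lower level minimizers can persist under perturbation for some
values of $x$. We show that they are generically absent at the optimal $x$.
For $n=1$, the generic structure of bilevel programs was described by Jongen
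and Shikhman \cite{JS}. Our argument needs no classification of
singularities. It uses generic smoothness of semialgebraic solution maps, in
the spirit of \cite{BDL}.

Fix a BPP and an integer $d\ge n+3$. For
$(h,b)\in\Theta:=\re[z]_d\times\re^{n+p}$, let $(P_{h,b})$ be the program with
the same constraints and with objectives $F(u)+b^Tu$, where $u=(x,y)$, and
$f_h(x,z):=f(x,z)+h(z)$. Write $S_h(x)$ for its set of lower level minimizers.

\begin{theorem}\label{generic}
For all $(h,b)$ outside a proper algebraic subset of $\Theta$, the following
holds. Let $(x,y)$ be a global minimizer of $(P_{h,b})$ with $Z(x)$ compact,
and let $z\in S_h(x)$ satisfy the LICQ. Then $(x,z)$ is nondegenerate for
$f_h$.
\end{theorem}

\subsection{Two lemmas}

The first lemma is a finite dimensional counterpart of a result of Bernard
and Contreras \cite{BC}.

\begin{lemma}\label{ties}
For $h$ outside a proper algebraic subset of $\re[z]_d$, we have
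$|S_h(x)|\le n+1$ for all $x\in\re^n$.
\end{lemma}

\begin{proof}
Suppose not. By (S1) and (S2), on some open set there are smooth maps $x(h)$
and $z_0(h),\dots,z_{n+1}(h)$ such that the $z_i(h)$ are distinct points of
$S_h(x(h))$. Shrink this set so that $x(\cdot)$ has constant rank. Fix $h_0$
in it, and write $x:=x(h_0)$ and $z_i:=z_i(h_0)$. The set
$N:=\{h\mid x(h)=x\}$ is a submanifold of codimension at most $n$. On $N$ the
lower level optimal value $V(h)=f_h(x,z_0(h))$ is smooth.

Each function $h\mapsto f_h(x,z_i)-V(h)$ is nonnegative on $N$ and vanishes at
$h_0$. Hence $q(z_i)=DV(h_0)[q]$ for all $i$ and all $q$ tangent to $N$ at
$h_0$. The tangent space thus lies in $\{q\mid q(z_0)=\dots=q(z_{n+1})\}$.
Polynomials of degree at most $n+1$ interpolate at any $n+2$ points, so this
subspace has codimension $n+1$. This is a contradiction.
\end{proof}

The second lemma finds changes of $h$ whose first order effect on the
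optimizer can be cancelled by a change of $b$.

\begin{lemma}\label{freeze}
Let $u(h,b)$ be a global minimizer of $(P_{h,b})$ that depends smoothly on
$(h,b)$ in an open set, with $D_bu$ of constant rank. Fix $(h,b)$ in this set,
write $u(h,b)=(x,y)$, and suppose $Z(x)$ is compact. Let
$q,\omega\in\re[z]_d$ satisfy
\begin{itemize}
\item[(1)] $\omega(y)=0$, and $\omega>0$ on $Z(x)\setminus\{y\}$;
\item[(2)] $q=0$ on $S_h(x)$, and $q(w)=o(\omega(w))$ as $w\to y$ in $Z(x)$.
\end{itemize}
Then $\frac{d}{dt}u(h+tq,b+t\beta)\big|_{t=0}=0$ for some
$\beta\in\re^{n+p}$.
\end{lemma}

\begin{proof}
The optimal value $\Phi$ of $(P_{h,b})$ is smooth on the open set. The
feasible set does not depend on $b$, so
$\Phi(h,b')\le\Phi(h,b)+(b'-b)^Tu(h,b)$, with equality at $b'=b$. The same
holds at every point of the open set. Hence $\nabla_b\Phi=u$ there, and
$B:=D_bu(h,b)$ is symmetric. By constancy of the rank,
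$N:=\{b'\mid u(h,b')=(x,y)\}$ is a submanifold with tangent space $\ker B$ at
$b$.

Let $\eta>0$ and $\tilde q:=\pm q+\eta\omega$. By (1) and (2), $\tilde q(y)=0$
and $\tilde q\ge0$ on a relatively open neighborhood of $S_h(x)$ in $Z(x)$. On
the compact rest of $Z(x)$, the function $f_h(x,\cdot)-f_h(x,y)$ has a
positive lower bound. Therefore $y\in S_{h+t\tilde q}(x)$ for small $t>0$.
For $b'\in N$ this gives $\Phi(h+t\tilde q,b')\le\Phi(h,b')$, so
$D_h\Phi(h,b')[\tilde q]\le0$. Letting $\eta\to0$ with both signs, we obtain
\[
D_h\Phi(h,b')[q]=0\qquad\text{for all }b'\in N .
\]
Differentiate this along $N$ and use $\nabla_b\Phi=u$. It follows that
$D_hu(h,b)[q]$ is orthogonal to $\ker B$. Since $B$ is symmetric,
$D_hu(h,b)[q]=-B\beta$ for some $\beta$.
\end{proof}

\subsection{Generic finite termination}

\begin{proof}[Proof of Theorem~\ref{generic}]
Suppose the theorem fails. By (S1) and Lemma~\ref{ties}, there is a nonempty
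open set of parameters $(h,b)$, each of which admits:
\begin{itemize}
\item a global minimizer $u=(x,y)$ with $Z(x)$ compact and
$|S_h(x)|\le n+1$;
\item a point $z\in S_h(x)$ that satisfies the LICQ;
\item a solution $J,\lambda,\pi,\xi$ of \eqref{deg} for $f_h$, with
$\|\xi\|=1$.
\end{itemize}
These conditions are semialgebraic. Split them according to $J$, to
$A:=A(x,z)$, and to the three cases below, and apply (S2). We obtain an open
set on which $x,y,z,\lambda,\pi,\xi$ are smooth functions of $(h,b)$, while
$J$, $A$ and the case do not change. Shrink it so that $D_bu$ has constant
rank, and fix a point $(h,b)$ in it.

At this point put $S:=S_h(x)$. For $c\in S\setminus\{z\}$ choose an affine
function $\ell_c$ with $\ell_c(c)=0$ and $\ell_c(z)=1$, and let
$\Pi:=\prod_{c\in S\setminus\{z\}}\ell_c$. Then $\deg\Pi\le n$. In each case
we choose $q,\omega$ of degree at most $n+3$ as in Lemma~\ref{freeze}. A dot
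denotes the derivative at $t=0$ along the resulting line $(h+tq,b+t\beta)$, so
that $\dot x=0$ and $\dot y=0$. By \eqref{deg},
\begin{equation}\label{ker}
\xi^T\nabla^2L(z)\,\xi'=0\qquad\text{for all }\xi'\in T_J:=T_J(x,z).
\end{equation}

{\it Case I: $z\ne y$.} Take
\[
q(w):=\ell_y(w)^2\,\Pi(w)\,\xi^T(w-z),\qquad \omega(w):=\|w-y\|^2 .
\]
Then $q$ vanishes on $S$, it vanishes to third order at $y$, and
$\nabla q(z)=\xi$. Differentiating $g_j(x,z)=0$ for $j\in J$ gives
$\dot z\in T_J$. Differentiating $\nabla L(z)=0$ gives
\[
\nabla^2L(z)\dot z+\xi=\sum_{j\in J}\dot\lambda_j\nabla g_j(x,z).
\]
Multiplying by $\xi$ and using \eqref{ker}, we get $\|\xi\|^2=0$, which is
false.

{\it Case II: $z=y$ and $\xi\notin T_A(x,y)$.} Choose $i\in A$ with
$\nabla g_i(x,y)^T\xi\ne0$, and put $\ell(w):=\nabla g_i(x,y)^T(w-y)$. We have
$g_i(x,y)=0$, and $g_i(x,\cdot)\ge0$ on the compact set $Z(x)$. So
$\ell(w)\ge-M\|w-y\|^2$ on $Z(x)$ for some $M\ge0$. Take
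\[
q:=\ell^2\,\Pi,\qquad \omega(w):=\ell(w)+(2M+1)\|w-y\|^2 .
\]
On $Z(x)$ we have $\omega(w)\ge|\ell(w)|+\|w-y\|^2$, so Lemma~\ref{freeze}
applies. Since $\nabla q(y)=0$, differentiating $\nabla L(y)=0$ gives
$\dot\lambda=0$ by the LICQ. Differentiating the other two conditions in
\eqref{deg} then gives
\[
\dot\xi\in T_J,\qquad
\nabla^2q(y)\,\xi+\nabla^2L(y)\,\dot\xi=\sum_{j\in J}\dot\pi_j\nabla g_j(x,y).
\]
Multiplying by $\xi$ and using \eqref{ker}, we get
$2(\nabla g_i(x,y)^T\xi)^2=0$, which is false.

{\it Case III: $z=y$ and $\xi\in T_A(x,y)$.} Take
\[
q(w):=\big(\xi^T(w-y)\big)^3\,\Pi(w),\qquad\omega(w):=\|w-y\|^2 .
\]
By the LICQ, for $x'$ near $x$ the manifold $\{g_j(x',\cdot)=0,\ j\in A\}$ has
a parametrization $w=\chi(x',s)$ near $y$. Here $s$ is a subvector of $w$,
and $\chi$ is smooth in $(x',s)$. Let $s(t)$ and $\zeta(t)$ be the
corresponding subvectors of $y(t)$ and $\xi(t)$. Then $\dot s=0$ and
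$\xi(t)=D_s\chi\,\zeta(t)$. The function
\[
\varphi_t(s):=f_{h+tq}\big(x(t),\chi(x(t),s)\big)
\]
has a local minimum at $s(t)$. As $J\subseteq A$, it equals $L\circ\chi$, with
$L$ taken at the parameter $t$. So \eqref{deg} yields
\begin{equation}\label{second}
D^2\varphi_t(s(t))\,\zeta(t)=0 .
\end{equation}
At a local minimum, the cubic Taylor term vanishes in every direction in the
kernel of the Hessian. By polarization, the trilinear form
$D^3\varphi_t(s(t))$ vanishes on that kernel. In particular,
\begin{equation}\label{third}
D^3\varphi_t(s(t))[\zeta(t),\zeta(t),\zeta(t)]=0 .
\end{equation}
Since $\dot x=0$, we have $\dot\varphi=q\circ\chi(x,\cdot)$, which vanishes to
third order at $s(0)$. Differentiating \eqref{second} thus shows that
$\dot\zeta$ lies in the kernel of $D^2\varphi_0(s(0))$. Differentiating
\eqref{third} gives
\[
0=D^3q(y)[\xi,\xi,\xi]+3D^3\varphi_0(s(0))[\zeta,\zeta,\dot\zeta]=6+0 .
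\]
This last contradiction completes the proof.
\end{proof}

\begin{cor}\label{finite}
Let $\eps=0$. In each situation below, Algorithm~\ref{alg} stops after
finitely many iterations, either at a global minimizer or by detecting
infeasibility.
\begin{itemize}
\item[(i)] It is applied to $(P_{h,b})$, where the set
$\{(x,z)\mid x\in X,\ z\in Z(x)\}$ is bounded, the LICQ holds on this set, and
$(h,b)$ avoids a certain proper algebraic subset of $\Theta$.
\item[(ii)] It is applied to an SBPP with compact $\mc U$ and $Z$, whose
coefficients avoid a certain proper algebraic subset of the coefficient space.
Here the dimensions, the numbers of constraints and the degree bounds are
fixed, and the bounds for $F$ and $f$ are at least $1$ and $n+3$.
\end{itemize}
\end{cor}

\begin{proof}
In both situations the subproblems have compact feasible sets and the
iterates are bounded. Part (i) follows from Theorems~\ref{generic} and
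\ref{main}(v).

For (ii), let $\mc B$ be the semialgebraic set of data for which $Z$ is
compact and some pair in $\mc M$ is not nondegenerate. Apply Sard's theorem to
each subfamily of the $g_j$, with the constant terms as parameters. It shows
that the LICQ holds on all of $Z$ for almost every $g$. For such $g$ and any
$F,G,f$, almost every translate of the data by $(h,b)$ lies outside $\mc B$,
by Theorem~\ref{generic} with $d=n+3$. By Fubini's theorem $\mc B$ has measure
zero. Now use (S1) and Theorem~\ref{main}(v).
\end{proof}

\section{Examples and lower bounds for grids}\label{sc:exm}

For an SBPP and a finite set $\Gamma\subseteq Z$, consider the grid relaxation
\[
(P_\Gamma):\qquad\min\ F(x,y)\quad\text{s.t.}\quad(x,y)\in\Xi,\quad
f(x,y)\le f(x,z)\ \ (z\in\Gamma).
\]
In this section we suppose that $\Xi$ contains every $(x,y)\in\mc U$ for which
$y$ is a strict local minimizer of \eqref{low}. This is so whenever $\Xi$ is
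obtained by imposing necessary conditions for local optimality. It covers the
subproblems of \cite{NWY}, and those of \cite{NWYZ} with constant extensions.

\subsection{The exponent $r/2$ is optimal for grids}

Fix $n,p$ and an integer $N\ge1$. For $x\in[1,2]^n$, put $t:=x_n-1$ and
$\hat x:=(x_1,\dots,x_r,1,\dots,1)\in\re^p$. Consider the SBPP with
$x\in[1,2]^n$, $Z=[0,3]^p$ and
\begin{equation}\label{hard}
F(x,y)=2\cdot\one^Ty-t,\qquad
f(x,z)=\|z-\hat x\|^2\big(\one^Tz+t^N/32\big).
\end{equation}

\begin{prop}\label{lower}
There is $c>0$ such that, for small $\eps>0$, if a minimizer of $(P_\Gamma)$
is an $\eps$-solution of \eqref{hard}, then
\[
|\Gamma|\ge c\,\eps^{-r/2}\quad\text{if }n>p,\qquad\quad
|\Gamma|\ge c\,\eps^{-r/2+1/N}\quad\text{if }n\le p .
\]
Algorithm~\ref{alg} solves \eqref{hard} exactly in finitely many iterations.
\end{prop}

\begin{proof}
We have $v\equiv0$. Also $S(x)=\{\hat x\}$ for $t>0$, and
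$S(x)=\{0,\hat x\}$ for $t=0$. Hence $F^*=0$, attained exactly when $t=0$ and
$y=0$. If $z\in Z$ and $\one^Tz\le\frac12$, then $\|z-\hat x\|^2\ge\frac14$
and
\begin{equation}\label{sharp}
f(x,z)-f(x,0)\ge\tfrac14\one^Tz-\tfrac1{16}\hat x^Tz\ge\tfrac18\one^Tz .
\end{equation}
So $0$ is a strict local minimizer, and $(x,0)\in\Xi$, for every $x$.

An $\eps$-solution has $F\le0$. Hence $\one^Ty\le\frac12$ and
$\eps\ge f(x,y)\ge t^N/128$. The value of $(P_\Gamma)$ is therefore at least
$-\tau$, where $\tau:=(128\eps)^{1/N}$. We may assume $2\tau\le1$. Each point
$(x,0)$ with $\tau<t\le2\tau$ must then violate a cut, so some $z\in\Gamma$
has
\[
f(x,z)<f(x,0)\le 16p\,2^N\eps .
\]
By \eqref{sharp}, $\one^Tz>\frac12$, and so $\|z-\hat x\|^2\le32p\,2^N\eps$.
The vectors $(x_1,\dots,x_r)$ in question are thus covered by $|\Gamma|$ balls
of radius $O(\sqrt\eps)$. They fill a set of volume $1$ if $n>p$, and of
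volume $\tau$ if $n\le p$. This proves the bounds.

For $t=0$ we have $\nabla f(x,0)=\|\hat x\|^2\one$ at the vertex $0$, and
$\nabla^2f(x,\hat x)=2(\one^T\hat x)I$ at the interior point $\hat x$. Both
minimizers are nondegenerate, and Theorem~\ref{main}(v) applies.
\end{proof}

Since $N$ is arbitrary, no grid method that adds boundedly many points per
iteration has a worst case exponent below $r/2$. This is true for all $n$ and
$p$, even under the LICQ.

\subsection{An open set on which no grid is exact}

Let $n=2$ and $p=1$, and put $Q(x,z):=(z-1)^2-2x_1(z-1)+x_2$. Consider the
SBPP
\begin{equation}\label{open}
\begin{gathered}
F=x_2-\tfrac12x_1^2,\qquad G_1=\tfrac1{16}-\|x\|^2,\qquad
G_2=\tfrac1{100}-y,\\
f=z\,Q(x,z),\qquad g_1=z(2-z),\qquad E=\emptyset.
\end{gathered}
\end{equation}
Keep the degrees of the constraints, and fix any degree bounds for $F$ and
$f$ that are at least $2$ and $3$.

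\begin{prop}\label{never}
For every SBPP with coefficients near those of \eqref{open}, and every finite
$\Gamma\subseteq Z$, the value of $(P_\Gamma)$ is strictly less than $F^*$.
\end{prop}

\begin{proof}
For nearby data, $Z=[\alpha,\alpha']$ is close to $[0,2]$, and $\mc U$ lies in
the region $\|x\|\le0.3$, $|y|\le0.02$. In this region
$\partial f/\partial z>0.2$ for \eqref{open}, so the derivative stays
positive. Thus $\alpha$ is a strict local minimizer, and feasible points have
$y=\alpha$. The polynomial $\tilde Q:=(f(x,z)-f(x,\alpha))/(z-\alpha)$ is
close to $Q$. A point $(x,\alpha)\in\mc U$ is feasible if and only if
$\tilde Q(x,\cdot)\ge0$ on $Z$.

For \eqref{open} this condition reads $x_2\ge x_1^2$. The only optimizer is
$x=0$, and it is a limit of points $(0,s)$, $s>0$, at which $G_1$, $G_2$ and
$\min_ZQ$ are positive. By compactness, nearby problems have an optimizer
$x^*$ close to $0$, where $G_1$ and $G_2$ are inactive. The function
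$\tilde Q(x^*,\cdot)$ is strictly convex on $Z$, and its minimizer $z^*$ is
close to $1$. Moreover $\tilde Q(x^*,z^*)=0$, since otherwise $x_2^*$ could be
decreased. Hence, for $x$ near $x^*$, the point $(x,\alpha)$ satisfies the
cuts of all points of $\Gamma\setminus\{z^*\}$.

The cut of $z^*$ holds on the curve $\tilde Q(x,z^*)=0$. Since $Q(x,1)=x_2$,
near $x^*$ this curve is a graph $x_2=c(x_1)$ with $c'$ and $c''$ close to
$0$. The second derivative of $F(x_1,c(x_1),\alpha)$ is therefore close to
$-1$. So $F<F^*$ at points of the curve arbitrarily near $x^*$, and these
points are feasible for $(P_\Gamma)$.
\end{proof}

With $\eps=0$, the algorithm of \cite{NWY} thus never reaches a solution on
this open set. If the degree bound for $f$ is at least $5$, then
Algorithm~\ref{alg} stops at a solution for almost all of these programs, by
Corollary~\ref{finite}.

\section{Conclusions and discussions}\label{sc:con}

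Local cuts turn the asymptotic convergence in \cite[Theorem~3.5]{NWY} into
generic finite termination. Under the LICQ they also give a worst case
exponent below that of every grid method.

\subsection{Comparison with polynomial extensions}

A local cut can be viewed as an implicit extension of $z^k$, and it exists
even when no polynomial extension does. For example, let
$Z(x)=\{z\mid z^3-3z=x\}$ with $x\in[-1,1]$, so that the LICQ holds. On
$\mc U$, a polynomial extension is a polynomial $q(y)$ with
$q^3-3q=y^3-3y$. This forces $q=y$, so the other two roots cannot be extended.
On the other hand, \cite{NWYZ,NYZ} cover some general BPPs for which the MFCQ
fails, and their cuts need no new variables.

\subsection{Limitations}

Our bounds count iterations, not the cost of the semidefinite programs. Each
iteration adds up to $2(p+m+2)$ variables. We assume exact subproblem
solutions, and hence exact active sets. We do not prove finite convergence of
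the Lasserre hierarchy for $(P_k)$, and we report no computations. We do not
know whether the exponent $r/3$ is sharp, or whether the degree bound $n+3$
can be lowered.

\begin{thebibliography}{99}

\bibitem{BC} P.~Bernard and G.~Contreras, A generic property of families of
Lagrangian systems, {\it Ann. of Math.} 167 (2008).

\bibitem{BF} J.~W.~Blankenship and J.~E.~Falk, Infinitely constrained
optimization problems, {\it J. Optim. Theory Appl.} 19 (1976).

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, {\it Real Algebraic
Geometry}, Springer, 1998.

\bibitem{BDL} J.~Bolte, A.~Daniilidis and A.~S.~Lewis, Generic optimality
conditions for semialgebraic convex programs, {\it Math. Oper. Res.} 36
(2011).

\bibitem{DGM} H.~Djelassi, M.~Glass and A.~Mitsos, Discretization-based
algorithms for generalized semi-infinite and bilevel programs with coupling
equality constraints, {\it J. Global Optim.} 75 (2019).

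\bibitem{FS} C.~A.~Floudas and O.~Stein, The adaptive convexification
algorithm: a feasible point method for semi-infinite programming, {\it SIAM
J. Optim.} 18 (2007).

\bibitem{HN} X.~Hu and J.~Nie, Polynomial optimization relaxations for
generalized semi-infinite programs, arXiv:2303.14308.

\bibitem{JLLP} V.~Jeyakumar, J.~B.~Lasserre, G.~Li and T.~S.~Pham, Convergent
semidefinite programming relaxations for global bilevel polynomial
optimization problems, {\it SIAM J. Optim.} 26 (2016).

\bibitem{JS} H.~Th.~Jongen and V.~Shikhman, Bilevel optimization: on the
structure of the feasible set, {\it Math. Program.} 136 (2012).

\bibitem{Las} J.~B.~Lasserre, Global optimization with polynomials and the
problem of moments, {\it SIAM J. Optim.} 11 (2001).

\bibitem{MLB} A.~Mitsos, P.~Lemonidis and P.~I.~Barton, Global solution of
bilevel programs with a nonconvex inner program, {\it J. Global Optim.} 42
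(2008).

\bibitem{MB} A.~Mutapcic and S.~Boyd, Cutting-set methods for robust convex
optimization with pessimizing oracles, {\it Optim. Methods Softw.} 24 (2009).

\bibitem{NWY} J.~Nie, L.~Wang and J.~J.~Ye, Bilevel polynomial programs and
semidefinite relaxation methods, {\it SIAM J. Optim.} 27 (2017), 1728--1757.
Numbering as in arXiv:1508.06985.

\bibitem{NWYZ} J.~Nie, L.~Wang, J.~J.~Ye and S.~Zhong, A Lagrange multiplier
expression method for bilevel polynomial optimization, {\it SIAM J. Optim.}
31 (2021). Numbering as in arXiv:2007.07933.

\bibitem{NYZ} J.~Nie, J.~J.~Ye and S.~Zhong, Partial Lagrange multiplier
expressions and disjunctive decompositions for bilevel optimization,
arXiv:2304.00695.

\bibitem{PW} J.~Pila and A.~J.~Wilkie, The rational points of a definable
set, {\it Duke Math. J.} 133 (2006).

\bibitem{PRT} R.~A.~Poliquin, R.~T.~Rockafellar and L.~Thibault, Local
differentiability of distance functions, {\it Trans. Amer. Math. Soc.} 352
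(2000).

\bibitem{Rob} S.~M.~Robinson, Stability theory for systems of inequalities,
Part II: Differentiable nonlinear systems, {\it SIAM J. Numer. Anal.} 13
(1976).

\bibitem{SK} T.~Seidel and K.-H.~K\"ufer, An adaptive discretization method
solving semi-infinite optimization problems with quadratic rate of
convergence, arXiv:1910.13798.

\bibitem{SS} O.~Stein and P.~Steuermann, The adaptive convexification
algorithm for semi-infinite programming with arbitrary index sets, {\it Math.
Program.} 136 (2012).

\bibitem{Still} G.~Still, Discretization in semi-infinite programming: the
rate of convergence, {\it Math. Program.} 91 (2001).

\bibitem{TJK} E.~M.~Turan, J.~J\"aschke and R.~Kannan, Bounding-focused
discretization methods for the global optimization of nonconvex semi-infinite
programs, arXiv:2303.00219.

\bibitem{ZA} B.~Zeng and Y.~An, Solving bilevel mixed integer program by
reformulations and decomposition, preprint, Optimization Online, 2014.

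\end{thebibliography}

\end{document}
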